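# Least Informative Distributions by Concave Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a positive differentiable density that is monotone in each tail. We give a short proof that, for $0<\varepsilon<1$, the least informative density in its $\varepsilon$-contamination neighborhood is a multiple of the lower envelope of a family of squared hyperbolic cosines. A change of variable turns the envelope into a least concave majorant. One integration by parts then gives both optimality and the continuity needed to normalize it. This proves the envelope formula and the optimality theorem of the source paper under weaker hypotheses. That paper also asserts that the contact set is a finite union of intervals for every value of the envelope parameter. We show that this is false, and prove it, under the original hypothesis, for almost every value.

## 1. Introduction

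In the location problem of Huber (1964, 1981), observations are drawn from $F(x-\theta)$, and $F$ is known only to lie near a model distribution $G$. The search for an M-estimate of $\theta$ with the smallest worst-case asymptotic variance leads to the *least informative* distribution, which minimizes

$$I(F)=\int (f'/f)^2 f .$$

As usual, $I(F)=\infty$ unless $F$ has a locally absolutely continuous density $f$. We minimize over

$$\mathcal P_\varepsilon(G)=\{(1-\varepsilon)G+\varepsilon H:\ H\text{ a probability distribution on }\mathbb R\},\qquad 0<\varepsilon<1 .$$

Huber (1964) solved the problem when $G$ has a log-concave density $g$. Collins and Wiens (1985) treated densities that need not be log-concave, and their examples include contamination supported on countably many disjoint sets. Koenker and Gu (2026, Appendix A) handle a mixture of two normal densities by applying Lagrange multiplier conditions to $\sqrt f$.

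The source paper, cited as [S], describes the solution as an envelope. For $k>0$, let $\mathcal F(k)$ consist of the functions $h(x)=c\cosh^2[k(x-s)/2]$, with $c>0$ and $s\in\mathbb R$, that satisfy $h\ge g$ everywhere. Put

$$h_k(x)=\inf_{h\in\mathcal F(k)}h(x),\qquad C(k)=\{x:\ h(x)=g(x)\text{ for some }h\in\mathcal F(k)\}.$$

Call a function *piecewise monotone* if the line splits into finitely many intervals on each of which it is monotone. The hypothesis of [S] is:

**(H)** The score $\psi=-g'/g$ is defined and continuously differentiable on $\mathbb R$, and $\psi'$ is piecewise monotone.

Under (H), $\psi$ is piecewise monotone, and hence so is $g$. The following theorem therefore covers every density considered in [S].

**THEOREM.** *Let $g$ be a positive differentiable density, monotone on $(-\infty,-R]$ and on $[R,\infty)$ for some $R>0$.*

*(i) For every $k>0$ there are $-\infty\le\alpha<\beta\le\infty$ such that $C(k)$ is obtained from $(\alpha,\beta)$ by deleting disjoint bounded open intervals with endpoints in $C(k)$. Call these the inner gaps.*

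*Under (H), the inner gaps are finite in number for almost every $k$. They are finite in number for every $k$ if, in addition to (H), either $g$ is real-analytic or $\psi^2-2\psi'$ is piecewise monotone. When there are $N-1$ inner gaps,*

$$C(k)=(a_1,b_1]\cup\bigcup_{i=2}^{N-1}[a_i,b_i]\cup[a_N,b_N),$$

*where $\alpha=a_1<b_1<a_2\le b_2<\dots<a_N<b_N=\beta$. For $N=1$ this is read as $(a_1,b_1)$.*

*(ii) For every $k>0$, $h_k=g$ on $C(k)$. On an inner gap $(b,a)$,*

$$h_k(x)=\left[\frac{\sqrt{g(b)}\,\sinh\frac k2(a-x)+\sqrt{g(a)}\,\sinh\frac k2(x-b)}{\sinh\frac k2(a-b)}\right]^2 .$$

*If $\alpha$ is finite, $h_k(x)=g(\alpha)e^{k(x-\alpha)}$ for $x\le\alpha$. If $\beta$ is finite, $h_k(x)=g(\beta)e^{k(\beta-x)}$ for $x\ge\beta$.*

*(iii) For every $0<\varepsilon<1$ there is a $k>0$ such that $(1-\varepsilon)h_k$ is the density of the unique least informative distribution in $\mathcal P_\varepsilon(G)$.*

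One assertion of [S] has been changed. It is claimed there that (H) gives finitely many intervals for *every* $k$. That claim is false, and Section 2 ends with a counterexample. All the other assertions of the theorem of [S] are proved here in full.

The proof in [S] finds the intervals of $C(k)$ by sliding tangent curves. It then follows their endpoints as $k$ increases and as $k$ decreases, which relies on their being finite in number. Here the shape of $h_k$ is read off from a concave function, and continuity in $k$, optimality and uniqueness all follow from the single inequality (3). The gaps are counted last, because nothing else depends on their number.

The tools are borrowed. The change of variable comes from optimal stopping, where Dayanik and Karatzas (2003), extending Dynkin and Yushkevich (1969), use it to turn excessive majorants into concave ones. Inequality (3) is a square-root version of Huber's optimality condition. It is also the variational inequality of an obstacle problem, and adding two such inequalities is a standard device of that theory [Lions and Stampacchia (1967)]. What we need of these ideas is proved below. Beyond elementary analysis we quote only Banach's indicatrix theorem, and only for the words "almost every" in (i).

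## 2. Proof

**The Change of Variable:** Write $\lambda=k/2$, $u=\sqrt g$ and $v=v_k=\sqrt{h_k}$. Since $g$ is integrable, it falls monotonically to $0$ in each tail, and so it attains a maximum $M$. Taking the smallest member of $\mathcal F(k)$ centered at $s=x$ shows that

$$g(x)\le h_k(x)\le S_k(x):=\sup_y\frac{g(y)}{\cosh^2\lambda(y-x)}\le M. \tag{1}$$

Set

$$t=e^{kx},\qquad U(t)=e^{\lambda x}u(x),\qquad V(t)=e^{\lambda x}v(x).$$

The functions $\sqrt c\,\cosh\lambda(x-s)$ are exactly the functions $pe^{\lambda x}+re^{-\lambda x}$ with $p,r>0$, and the substitution turns these into the lines $pt+r$. Thus $V$ is the infimum of the lines with positive coefficients that lie above $U$ on $(0,\infty)$. Since $U>0$, every line above $U$ has $p,r\ge0$, and so is a limit of such lines. Hence $V$ is the infimum of all lines above $U$. That is, **$V$ is the least concave majorant of $U$.**

We use two familiar properties of this majorant.

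First, $V$ is affine on each component of the open set $\{V>U\}$. Indeed, near a point of this set, short chords of $V$ lie above $U$. Replacing an arc of $V$ by such a chord gives a concave majorant no larger than $V$, so the arc equals the chord.

Second, $V$ is continuously differentiable. At a point where $V=U$, any supporting line of $V$ touches $U$ from above, and so is the tangent to $U$. Thus $V$ has a unique supporting line everywhere, which for a concave function gives a continuous derivative.

Let $p(x)$ and $r(x)$ be the slope and intercept of the tangent to $V$ at $t=e^{kx}$. They are continuous and nonnegative. By concavity, $p$ is nonincreasing and $r$ is nondecreasing. Undoing the substitution gives

$$v=pe^{\lambda x}+re^{-\lambda x},\qquad v'=\lambda\,(pe^{\lambda x}-re^{-\lambda x}),\qquad\text{so that}\quad |v'|\le\lambda v. \tag{2}$$

Call a component of $\{v>u\}$ a *gap*. Both $p$ and $r$ are constant on the closure of each gap.

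**The Contact Set:** A line lying above $U$ and touching it is tangent to $V$ at the point of contact. Therefore

$$C(k)=\{v=u\}\cap\{p>0\}\cap\{r>0\}.$$

This set contains any maximum point $x_0$ of $g$, because $M\cosh^2\lambda(x-x_0)$ belongs to $\mathcal F(k)$. By monotonicity and continuity, $\{p>0\}=(-\infty,\beta)$ and $\{r>0\}=(\alpha,\infty)$, with $\alpha<x_0<\beta$.

If a gap meets $(\alpha,\beta)$, then $p$ and $r$ are positive constants on its closure. The gap is then bounded, by (2) and the boundedness of $v$, and its endpoints lie in $C(k)$. These are the inner gaps, and the first assertion of (i) is proved. It also follows that neither $\alpha$ nor $\beta$ lies in a gap, so $v=u$ at each of them that is finite.

**The Formula for $h_k$:** On $C(k)$ we have $v=u$. On an inner gap, $v$ is the linear combination of $e^{\pm\lambda x}$ that agrees with $u$ at both endpoints, which is the expression bracketed in (ii). For $x\ge\beta$ we have $p=0$, so $v'=-\lambda v$ by (2). For $x\le\alpha$ we have $r=0$, so $v'=\lambda v$. This proves (ii).

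**A Variational Inequality:** For $|x|\ge 2R$, split the supremum in (1) according to whether $|y-x|\le|x|/2$. This gives

$$S_k(x)\le g(x/2)+M\operatorname{sech}^2(\lambda x/2).$$

Hence $S_k$ is integrable, and $v,v'\in L^2$ by (1) and (2).

Let $K$ be the set of locally absolutely continuous functions $w\ge u$ with $w,w'\in L^2$. It does not depend on $k$, and it contains every $v_k$. With the inner product and norm of $L^2(\mathbb R)$, we claim that

$$\langle v',w'-v'\rangle+\lambda^2\langle v,w-v\rangle\ge0\qquad\text{for all }w\in K. \tag{3}$$

Put $z=w-v$. By (2), $kpe^{\lambda x}=v'+\lambda v$, so that

$$kp\,(e^{\lambda x}z)'=(v'+\lambda v)(z'+\lambda z)=v'z'+\lambda^2vz+\lambda(vz)'.$$

Stieltjes integration by parts now gives

$$\int_{-T}^{T}(v'z'+\lambda^2vz)\,dx=\big[v'z\big]_{-T}^{T}+k\int_{-T}^{T}e^{\lambda x}z\;d(-p).$$

The measure $d(-p)$ is nonnegative and vanishes on the gaps. Off the gaps, $z=w-u\ge0$. The last integral is therefore nonnegative. Since $v'z$ is integrable, the boundary term tends to $0$ along some sequence $T\to\infty$. This proves (3).

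**The Total Mass:** Let $m(k)=\int h_k=\|v_k\|^2$. Apply (3) at $k$ with $w=v_l$, and at $l$ with $w=v_k$, and add. With $z=v_l-v_k$, the result is

$$4\|z'\|^2+l^2\|z\|^2\le(k^2-l^2)\langle v_k,z\rangle .$$

By the Cauchy–Schwarz inequality, $\|v_l-v_k\|\le|k^2/l^2-1|\,\|v_k\|$. Thus $m$ is continuous.

Since $g$ is bounded and continuous, $S_k$ decreases pointwise to $g$ as $k\to\infty$. Hence $m(k)\to1$, by (1) and dominated convergence. On the other hand, (2) gives $h_k(x)\ge g(0)e^{-k|x|}$, so $m(k)\ge2g(0)/k\to\infty$ as $k\to0$. We can therefore choose $k$ with $m(k)=1/(1-\varepsilon)$.

**Minimal Information:** For this $k$, the function $f_0=(1-\varepsilon)h_k$ is a probability density with $f_0\ge(1-\varepsilon)g$. Its distribution $F_0$ thus belongs to $\mathcal P_\varepsilon(G)$, and $I(F_0)=4(1-\varepsilon)\|v'\|^2<\infty$.

Let $F\in\mathcal P_\varepsilon(G)$ have finite information. Its continuous density satisfies $f\ge(1-\varepsilon)g>0$. Hence $w=\sqrt{f/(1-\varepsilon)}$ belongs to $K$, and $I(F)=4(1-\varepsilon)\|w'\|^2$. Put $z=w-v$. From $\|w\|=\|v\|$ we get $-2\langle v,z\rangle=\|z\|^2$, and so (3) yields

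$$\|w'\|^2-\|v'\|^2\ \ge\ 2\langle v',z'\rangle\ \ge\ -2\lambda^2\langle v,z\rangle=\lambda^2\|z\|^2 .$$

Equivalently,

$$I(F)\ge I(F_0)+k^2\int\big(\sqrt f-\sqrt{f_0}\,\big)^2 .$$

This proves (iii), including uniqueness.

**Counting the Gaps:** Only the finiteness assertions in (i) remain. Assume (H), put $q=\psi^2-2\psi'=4u''/u$, and define, as in [S],

$$B(k)=\{|\psi|<k\}\cap\{q\le k^2\}.$$

Differentiation gives $U''(t)=k^{-2}e^{-3\lambda x}(u''-\lambda^2u)$, which has the sign of $q-k^2$.

At a point of $C(k)$, the graph of $U$ lies below its tangent, so $q\le k^2$. At such a point (2) also gives $|u'|=|v'|<\lambda u$, so $|\psi|<k$. Thus $C(k)\subset B(k)$. Over an inner gap, $U$ lies strictly below its chord and cannot be concave, so $q>k^2$ somewhere in the gap. The left endpoints of distinct inner gaps therefore lie in distinct components of $B(k)$. It suffices to show that $B(k)$ has a finite boundary.

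This boundary is bounded for every $k$. Indeed, on some right half-line, $\psi\ge0$ and $\psi'$ is monotone and of one sign. There are two cases.

- If $\psi'\ge0$, then on that half-line $B(k)$ coincides with the interval where $\psi<k$.
- If $\psi'\le0$, then $\psi$ decreases to a limit $L\ge0$, so $\psi'\to0$ and $q\to L^2$. Thus $B(k)$ misses the half-line if $k\le L$, and contains a smaller half-line if $k>L$.

The left tail is handled by reflection.

Since $\psi$ is piecewise monotone, $\{|\psi|<k\}$ has a finite boundary. So we need only that $\{q\le k^2\}$ have finitely many boundary points in each bounded interval. This holds for every $k$ if $q$ is piecewise monotone, or if $g$, and with it $q$, is real-analytic.

In general we use the indicatrix theorem of Banach (1925): *for a continuous function $q$ on a compact interval, $\int\#\{x:q(x)=y\}\,dy$ equals the total variation of $q$.* Under (H), $q$ is continuous and has bounded variation on each interval $[-n,n]$. Hence, for almost every $k$, the equation $q=k^2$ has finitely many roots in each such interval. The theorem is proved. ∎

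**An Exceptional Value of $k$:** Finally, we show that (H) alone does not give finiteness for every $k$. Let $g(x)=c\,e^{-\varphi(x)}\cosh^2x$, where $c$ is the normalizing constant, $\delta>0$ is small, and

$$\varphi(x)=\begin{cases}(x-1)^4, & x\le1,\\[2pt] \delta\,(x-1)^8\sin^4\dfrac{\pi}{x-1}, & 1<x<2,\\[6pt] (x-2)^4, & x\ge2.\end{cases}$$

The function $\varphi$ and its first three derivatives tend to $0$ from both sides at $1$ and at $2$, so $\varphi\in C^3$. It is nonnegative, and its zero set is $Z=\{1\}\cup\{1+1/n:n\ge1\}$. We have

$$\psi=\varphi'-2\tanh x,\qquad \psi''=\varphi'''+4\operatorname{sech}^2x\,\tanh x .$$

For small $\delta$, $\psi''>0$ on $[1,\infty)$. On $(-\infty,1)$,

$$\psi'''=24+4\operatorname{sech}^2x\,(1-3\tanh^2x)\ge16 .$$

Thus $\psi''$ changes sign exactly once. So $\psi'$ has one interval of decrease and one of increase, and (H) holds.

Take $k=2$. The function $h(x)=c\cosh^2x$ belongs to $\mathcal F(2)$ and equals $g$ exactly on $Z$. Any other member of $\mathcal F(2)$ is at least $h$ at $x=1$ and at $x=2$. It is then at least $h$ throughout $[1,2]$, because the change of variable turns both square roots into lines. Therefore

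$$C(2)\cap[1,2]=Z,$$

and $C(2)$ is not a finite union of intervals. The step of [S] that fails is the inference from (H) that every $B(k)$ is a finite union of intervals.

## References

[S] The source paper, on least informative distributions in $\varepsilon$-contamination neighborhoods: Theorem in §1, proof in §2. The available copy shows neither title nor authors.

Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fund. Math.* **7**, 225–236.

Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in $\varepsilon$-contamination models. *Ann. Statist.* **13**, 1078–1096.

Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl.* **107**, 173–212.

Dynkin, E. B. and Yushkevich, A. A. (1969). *Markov Processes: Theorems and Problems.* Plenum, New York.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

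Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Koenker, R. and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

Lions, J.-L. and Stampacchia, G. (1967). Variational inequalities. *Comm. Pure Appl. Math.* **20**, 493–519.
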